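# Task-Assignment with Uncertain Execution Times and Evolving Preferences: A Matroid Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit algorithms that assign recurring tasks with random execution times assume that the preferences of the agents are fixed. We study the problem when the rewards change arbitrarily over time and a running task cannot be interrupted. The achievable regret turns out to depend on one property of the feasible assignments: whether they form a matroid. For every matroid and all unknown execution-time distributions bounded by $C$, we give an algorithm with regret $\tilde O(\sqrt{CnrT})$. Here $n$ is the number of task–agent pairs, $r$ is the largest number of simultaneous tasks, and $T$ is the horizon. This rate is optimal up to logarithms and equals the rate known for fixed preferences. For every family that is not a matroid, the worst-case regret grows as the $2/3$ power of the horizon, both measured in task lifetimes. If the execution-time distributions also evolve, the exponent is $2/3$ for every nontrivial family.

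## I. Introduction

In a multi-agent task assignment problem, a planner repeatedly gives recurring tasks to agents whose preferences and speeds it does not know. Each task blocks part of an agent for a random time. Ito et al. [1] introduced a bandit model of this problem. Wei, Srivastava, and Gupta [2] extended it to heterogeneous agents with resource constraints. Both works assume fixed distributions, and [2] closes by asking how to plan when preferences and abilities evolve. We address this question without restricting the way in which they evolve.

The main difficulty is that tasks do not finish together. The algorithms in [1], [2] change the assignment by letting the old tasks drain, which wastes capacity. With fixed distributions, logarithmically many changes suffice, so the waste is negligible. With evolving preferences, the planner must keep exploring, and the waste acts as a switching cost. Dekel et al. [3] showed that a switching cost raises the regret of adversarial bandits from $\sqrt T$ to $T^{2/3}$, the rate attained by batching [4]. See [5] for combinatorial actions and [6] for the exact logarithmic factor. In these works, however, the cost is imposed by the model. In task assignment, the question is whether the planner can avoid it.

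Several other lines of work are related. Adversarial combinatorial semi-bandits [7] are the case in which every task takes one round. Online Markov decision processes admit $\tilde O(\sqrt T)$ regret when the dynamics are known and uniformly mixing [8]. Our dynamics are unknown, may be periodic, and have exponentially many states. Chawla et al. [9] use [3] to prove a $T^{2/3}$ lower bound for choosing among scheduling mechanisms when jobs of unknown length arrive adversarially. Begunov et al. [10] allow drifting processing times, but reallocate all workers together after each batch. None of these works determines which constraints allow $\sqrt T$ regret when tasks overlap in time.

Our main contribution is to show that these constraints are exactly the matroids. The table gives the minimax regret of any nontrivial family of assignments, up to logarithms. The regret and the horizon $H=T/C$ are measured in task lifetimes, and we take the worst case over $C$.

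| | Matroid | Not a matroid |
|---|---|---|
| Preferences evolve | $H^{1/2}$ | $H^{2/3}$ |
| Preferences and execution times evolve | $H^{2/3}$ | $H^{2/3}$ |

The upper-left entry requires solving three technical challenges. First, avoiding idle time is not enough. A task can be left only when it completes, and the rewards may be correlated with these moments. We construct a stopping rule that makes the exit time follow a prescribed law, whatever the execution times are. It borrows quadratically spaced error feedback from sigma–delta quantization [11]. Second, the planner passes through intermediate assignments, which can be worse than both the old and the new one. We apply Brualdi's exchange theorem [12] recursively, so that the expected assignment moves along a straight line. Related exchange bijections appear in [13] and in submodular maximization [14]. Third, learning must not disturb the random timing on which these two steps rely. We therefore learn only from randomly chosen windows in which the assignment is held fixed.

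The paper is organized as follows. Section II formulates the problem, Section III gives the algorithm, and Section IV states the results. Section V applies them to a small team. All proofs are in the Appendix.

*Notation:* We write $\mathbf 1_A$ for the indicator vector of a set $A$, and $q(A)=\sum_{e\in A}q(e)$. The sets $A+e$ and $A-e$ are obtained by adding and removing $e$. For positive vectors with equal sums, $\mathrm{KL}(u\|x)=\sum_e u(e)\ln(u(e)/x(e))$. A tilde on $O$ or $\Theta$ hides logarithmic factors.

## II. Problem Formulation

Consider $N$ tasks and $M$ agents. Task $i$ places a load $f_{im}\ge0$ on agent $m$, whose capacity is $L_m$.

**Definition 1 (Feasible assignment).** A set $A$ of task–agent pairs is *feasible* if it contains each task at most once and $\sum_{i:(i,m)\in A}f_{im}\le L_m$ for all $m$.

Our results hold more generally for any family $\mathcal A$ of subsets of a set $E$ that is closed under taking subsets and contains all singletons. We still call the elements of $E$ pairs. Let $n=|E|$ and $r=\max_{A\in\mathcal A}|A|$. The family is *nontrivial* if $E\notin\mathcal A$; otherwise the planner can run everything.

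**Definition 2 (Matroid).** The family $\mathcal A$ is a *matroid* if, whenever $A,A'\in\mathcal A$ and $|A|<|A'|$, there is $e\in A'\setminus A$ with $A+e\in\mathcal A$. Its maximal sets, called *bases*, all have size $r$.

**Example 1.** A team whose capacities never bind gives a matroid. So does a single agent with equal loads. Two tasks and two agents who can each hold one task do not: the assignment $\{(1,1)\}$ cannot be extended from $\{(1,2),(2,1)\}$.

The problem operates in rounds $t=1,\dots,T$. At the start of a round, the planner sees which jobs have completed and may start jobs on pairs that are not running. A job of pair $e$ started in round $t$ occupies rounds $t,\dots,t+c-1$ and cannot be interrupted. Its execution time $c$ is drawn independently from an unknown distribution $\nu_{e,t}$ on $\{1,\dots,C\}$. The set $X_t$ of pairs running in round $t$ must lie in $\mathcal A$. The planner knows $\mathcal A$, $C$, and $T$, and we assume $T\ge\max\{C,4\}$.

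### A. Evolving Preferences

The per-round rewards $q_1,\dots,q_T\in[0,1]^E$ are arbitrary, unknown, and fixed in advance. In round $t$, the planner receives and observes $q_t(e)$ for each $e\in X_t$. For $S\ge1$, define
$$R_T^S=\max_{A_1^*,\dots,A_T^*}\sum_{t=1}^Tq_t(A^*_t)-\mathbb E\sum_{t=1}^Tq_t(X_t),$$
where the maximum is over sequences in $\mathcal A$ that change at most $S-1$ times. For $S=1$, the benchmark is the best assignment whose jobs are restarted forever, as in the analyses of [1], [2].

The model differs from [2] in two further ways. The loads are known. Also, since a preference can change during a job, rewards accrue and are observed round by round, rather than as one total at completion.

### B. Stationary and Evolving Execution Times

Execution times are *stationary* if $\nu_{e,t}$ does not depend on $t$. Let $R^*(\mathcal A,C,T)$ be the infimum over policies of the supremum of $R_T^1$ over all rewards and stationary execution times. Let $R^{\rm ev}(\mathcal A,C,T)\ge R^*(\mathcal A,C,T)$ be the same quantity when $\nu_{e,t}$ may depend on $t$.

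## III. Task-Assignment Algorithm

In this section, $\mathcal A$ is a matroid. Set
$$\Lambda=1+\ln\frac{nT}{C},\qquad p=1+\Big\lceil\log_2\frac{rT^2}{C^2}\Big\rceil,\qquad\varepsilon=2^{-p},$$
$$W=4p(p+3),\qquad D=W+2,\qquad\Delta=12CD,\qquad J=\lfloor T/\Delta\rfloor .$$
Note that $\Delta=O(C\Lambda^2)$.

The algorithm plans on a continuous clock whose unit is $12C$ rounds, so every job lasts at most $1/12$ of a unit. In round $t$, it runs the pairs that are active at clock time $t/(12C)$. This is a valid policy: a half-open clock interval of length $c/(12C)$ contains exactly $c$ rounds, and its end is known by the start of the next round.

*Window* $j$ is the clock interval $[jD,(j+1)D)$, which contains the rounds $j\Delta\le t<(j+1)\Delta$. Let $\kappa$ be the density of a sum of $p+3$ independent uniform variables on $[0,4p]$. It is supported on $[0,W]$. Put $\kappa_j(x)=\kappa(x-jD)$.

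**Release rule.** A *run* of a pair is a sequence of its jobs executed back to back. Consider a run that starts at clock time $\tau$. Let $s_0=0$. For $i\ge1$, let $\tau+s_i$ be the first completion at or after $\tau+i$. Then $\delta_i=s_i-i\in[0,1/12]$. Let
$$\pi_k(\delta)=\prod_{0\le l\le p,\ l\ne k}\frac{\delta-l^2}{k^2-l^2},\qquad k=0,\dots,p,$$
be the Lagrange polynomials for the nodes $0,1,4,\dots,p^2$. Define weights $\omega_0,\omega_1,\dots$ recursively by
$$\sum_{0\le k\le p,\ k^2\le i}\omega_{i-k^2}\,\pi_k(\delta_{i-k^2})=1,\qquad i\ge0.\tag{1}$$
The weight $\omega_i$ is known at time $\tau+s_i$ and does not depend on $\tau$.

To *release* the run in a later window $j$, draw $U$ uniformly from $(0,1)$. End the run at the first time $\tau+s_i$ for which
$$\sum_{l\le i}\omega_l\,\kappa_j(\tau+s_l)\ge U\qquad\text{or}\qquad\tau+s_i\ge jD+W.\tag{2}$$
Since $s_{i+1}-s_i<2$, this always happens inside window $j$.

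**Exchange rule.** Brualdi's theorem [12] states that for any bases $B,B'$ there is a bijection $\varphi_{B,B'}:B\setminus B'\to B'\setminus B$ such that $B-e+\varphi_{B,B'}(e)$ is a basis for every $e\in B\setminus B'$. Fix one such bijection for each ordered pair of bases. Suppose that the current basis is $B$, the target is $B'$, and $e$ is released. We then immediately start a run of $\varphi_{B,B'}(e)$ and update $B$. Ties are handled in a fixed order.

**Learning rule.** Choose for each $e$ a basis containing it, and let $x^\circ$ be the average of their $n$ indicator vectors. Let
$$\mathcal P=(1-\gamma)\,\mathrm{conv}\{\mathbf 1_B:B\text{ a basis}\}+\gamma x^\circ,\qquad\gamma=\frac CT,\qquad\eta=\sqrt{\frac{Sr\Lambda}{4n\Delta T}}.$$
Windows are grouped into phases. Each phase consists of one window in which a new basis is installed, followed by a random number of *hold* windows. Let $h_k(e)$ be the sum of the losses $\ell_t(e)=1-q_t(e)$ over the hold windows of phase $k$. If the basis $B$ of that phase was drawn with $\mathbb E\mathbf 1_B=x_k$, set
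$$\hat h_k(e)=\frac{h_k(e)\mathbf 1_B(e)}{x_k(e)},\qquad x_{k+1}=\arg\min_{x\in\mathcal P}\ \eta\langle x,\hat h_k\rangle+\mathrm{KL}(x\|x_k).\tag{3}$$
This is the usual mirror descent step for semi-bandits [7], on a shrunken set as in [15].

**Algorithm 1: Task assignment without draining**

1. Set $k=1$ and $x_1=x^\circ$. Draw a basis $B_0$ with mean $x_1$. Start runs of its pairs at independent times with density $\kappa_0$.
2. For each window $j=1,\dots,J$, toss a fair coin $\xi_j$.
   - If $\xi_j=0$, hold: set $B_j=B_{j-1}$, continue all runs, and record their losses.
   - If $\xi_j=1$, compute $x_{k+1}$ by (3) and increase $k$. Draw a basis $B_j$ with mean $x_k$. Release every pair of $B_{j-1}\setminus B_j$ by (2), and apply the exchange rule with target $B_j$.

**Remark 1.** The algorithm never estimates the execution-time distributions. They need no density or mixing property and may be deterministic.

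## IV. Theoretical Results

We first state three properties of the schedule. Lemmas 2 and 3 assume stationary execution times.

**Lemma 1.** For any $\delta_0,\delta_1,\ldots\in[0,1/12]$, the weights in (1) lie in $[1/3,2]$. Let $f(y)=\kappa(x+y)$ or $f(y)=\kappa(x-y)$ for some $x$. If $f$ vanishes for $y<0$, then $\big|\sum_{i\ge0}\omega_if(s_i)-1\big|\le\varepsilon$.

**Lemma 2.** Suppose that the start time of a run has density $\kappa_{j'}$ and is independent of the run's execution times and of $U$. If the run is released in window $j>j'$, its release time is within total variation distance $\varepsilon$ of the density $\kappa_j$.

**Lemma 3.** Apply the release and exchange rules to any fixed bases $B_0,\dots,B_J$, starting as in Algorithm 1. For every round $t$ in window $j\ge1$, the set $X_t$ is a basis contained in $B_{j-1}\cup B_j$. Moreover, for all $e$,
$$\big|\Pr[e\in X_t]-(1-\Phi_t)\mathbf 1_{B_{j-1}}(e)-\Phi_t\mathbf 1_{B_j}(e)\big|\le jr\varepsilon,\qquad\Phi_t=\int_0^{t/(12C)}\kappa_j .$$

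Thus a change of assignment has essentially no cost in expectation, for any reward sequence. This leads to our main upper bound.

**Theorem 1.** Let $\mathcal A$ be a matroid. For all rewards and all stationary execution times, Algorithm 1 satisfies
$$R_T^S\le12\sqrt{Snr\Delta T\Lambda}=O\Big(\sqrt{SCnrT\Lambda^3}\Big).$$

For $S=1$, this matches the leading distribution-free term for fixed preferences in [1], [2], up to logarithms and the normalization of rewards. For other families, the batching argument of [4] gives the following bound.

**Proposition 1.** For every $\mathcal A$, we have $R^{\rm ev}(\mathcal A,C,T)=O\big((Cnr^2)^{1/3}T^{2/3}\big)$.

We next give lower bounds. They hold even if the planner knows the execution-time distributions.

**Theorem 2.** Let $b=\lfloor\log_2T\rfloor+1$. There is an absolute constant $c_0>0$ such that the following hold.

1. Every nontrivial $\mathcal A$ has $R^*\ge c_0\sqrt{CT}/b^{3/2}$. For $r$ tasks and $M\ge2$ agents whose capacities never bind, and $T\ge MC$, we have $R^*\ge c_0\sqrt{CnrT}/b^{3/2}$.
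2. Every $\mathcal A$ that is not a matroid has
$$R^*\ge c_0\min\{C^{1/3}T^{2/3},\ C\sqrt T\}/b^{5/2}.$$
3. Let one agent of capacity $1$ have one task of load $1$ and $k\ge2$ tasks of load $1/k$. Already for $C=2$,
$$R^*\ge c_0\min\{T^{2/3},\ (4/3)^{k/2}\sqrt T\}/(kb^{3/2}).$$
4. For $C\ge2$, every nontrivial $\mathcal A$ has $R^{\rm ev}\ge c_0C^{1/3}T^{2/3}/b^{3/2}-C$.

*Proof sketch.* A family that is not a matroid contains one pair that competes with two others. Moving from the two to the one wastes capacity, unless both complete in the same round. We hide a small advantage for one side under the multi-scale noise of [3], so that detecting it requires many such moves. The planner may also try to run both sides together or to wait for simultaneous completions, and we bound what it gains from each. Appendix C gives the details.

Part 2 matches Proposition 1 in $C$ and $T$ whenever $T\le C^4$. Part 3 shows that, for the assignments of Definition 1, no bound of the form $\mathrm{poly}(N,M,C)\,T^{a}$ with $a<2/3$ is possible: take $k$ proportional to $\log T$.

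To state the classification, we measure time in task lifetimes. Define
$$\varrho(H)=\sup_{C\ge1}\frac{R^*(\mathcal A,C,CH)}{C},\qquad\varrho^{\rm ev}(H)=\sup_{C\ge1}\frac{R^{\rm ev}(\mathcal A,C,CH)}{C}.$$

**Theorem 3.** Fix a nontrivial $\mathcal A$. As $H\to\infty$,
$$\varrho(H)=\begin{cases}\tilde\Theta(H^{1/2})&\text{if }\mathcal A\text{ is a matroid},\\ \tilde\Theta(H^{2/3})&\text{otherwise},\end{cases}\qquad\quad\varrho^{\rm ev}(H)=\tilde\Theta(H^{2/3}).$$

Finally, every team recovers the square-root rate if capacities need only hold on average over the planner's random schedule.

**Corollary 1.** Consider any instance of Definition 1 with stationary execution times, and allow the capacities to be exceeded. There is a policy with $R_T^S=\tilde O(N\sqrt{SCMT})$ that never gives a task to two agents at once. In every round, the load of agent $m$ is at most $2L_m$, and its expectation is at most $(1+C/T)L_m$.

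## V. Case Study

Consider the small team of [2], which has four tasks and two agents. The loads are $(0.4,0.6,0.4,0.6)$ for agent 1 and $(0.6,0.5,0.6,0.7)$ for agent 2. The capacities are $(1.5,1.2)$.

Agent 2 can hold tasks 1 and 3 together, but can hold neither together with task 4. The family is therefore not a matroid, and $\varrho(H)=\tilde\Theta(H^{2/3})$. If the capacities are raised to $(2,2.4)$, they never bind and $\varrho(H)=\tilde\Theta(H^{1/2})$. The planner then has more assignments to choose from, and yet its regret is of smaller order.

## VI. Conclusion

We determined the regret exponent, in task lifetimes, of every task assignment problem with known constraints and evolving preferences. With stationary execution times, the inability to interrupt tasks leaves the square-root rate intact exactly for matroids.

Two questions remain. Theorem 1 uses round-by-round observation of rewards, and we do not know whether the total reward of each job suffices. Also, for a fixed non-matroid family with stationary execution times, our bounds do not match when $T\gg C^4$.

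## Appendix A. Proofs for Lemmas 1–3

**Proof of Lemma 1.** Let $\delta\in[0,1/12]$. Then $\pi_0(\delta)=\prod_{l=1}^p(1-\delta/l^2)\in[5/6,1]$. For $k\ge1$,
$$|\pi_k(\delta)|\le\frac{\delta}{k^2}\prod_{1\le l\le p,\ l\ne k}\frac{l^2}{|l^2-k^2|}=\frac{\delta}{k^2}\cdot\frac{2(p!)^2}{(p-k)!\,(p+k)!}\le\frac1{6k^2}.$$
If all earlier weights lie in $[0,2]$, the terms of (1) with $k\ge1$ sum to at most $2/3$ in absolute value. Hence $\omega_i\in[1/3,2]$, by induction.

The density $\kappa$ has $p+1$ continuous derivatives. Differentiating $p+1$ of its uniform factors gives
$$\|\kappa^{(p+1)}\|_\infty\le(2p)^{-p-1}/(4p).$$
The integer translates of the uniform density on $[0,4p)$ sum to one, and convolution preserves this property. So $\sum_{i\ge0}f(i)=1$. Multiplying (1) by $f(i)$ and summing over $i$ gives
$$\sum_{i\ge0}\omega_i\sum_{k=0}^p\pi_k(\delta_i)f(i+k^2)=1.$$
The inner sum is the Lagrange interpolant of $f$, evaluated at $s_i=i+\delta_i$. By the remainder formula, it differs from $f(s_i)$ by at most
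$$\frac{\delta_i\,(p!)^2}{(p+1)!}\,\|\kappa^{(p+1)}\|_\infty\le\frac{2^{-p}}{96p^2}.$$
The difference is zero unless $[i,i+p^2]$ meets the support of $f$. This happens for at most $W+p^2+1\le18p^2$ values of $i$. Since $\omega_i\le2$, the total error is below $2^{-p}$. ∎

**Proof of Lemma 2.** Condition on the execution times of the run. This fixes all $s_i$ and $\omega_i$, while $\tau$ still has density $\kappa_{j'}$.

Let $m_i(\tau)=\omega_i\kappa_j(\tau+s_i)$, and let $P_i(\tau)$ be the probability, given $\tau$, that (2) stops at index $i$. Since $\tau\le jD$, Lemma 1 gives $|\sum_im_i(\tau)-1|\le\varepsilon$. If $\sum_im_i\ge1$, then $P_i\le m_i$ for all $i$. Otherwise $P_i\ge m_i$ for all $i$. In both cases, $\sum_i|P_i-m_i|\le\varepsilon$.

The release time has density $\sum_i\kappa_{j'}(x-s_i)P_i(x-s_i)$. This is within $L^1$ distance $\varepsilon$ of
$$\sum_i\kappa_{j'}(x-s_i)\,m_i(x-s_i)=\kappa_j(x)\sum_i\omega_i\,\kappa_{j'}(x-s_i).$$
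For $x\ge jD$, the function $y\mapsto\kappa_{j'}(x-y)$ vanishes for $y<0$. By Lemma 1, the last sum is within $\varepsilon$ of one. The $L^1$ distance to $\kappa_j$ is thus at most $2\varepsilon$. Averaging over the execution times proves the claim. ∎

**Proof of Lemma 3.** Every exchange produces a basis inside $B_{j-1}\cup B_j$, and all exchanges finish within window $j$. This proves the first claim.

For the second claim, attach to each run its own independent sequence of execution times and its own variable $U$. This is valid because execution times are stationary. Let $\boldsymbol\tau_j$ list the start times of the runs that are active at the end of window $j$. Its *ideal law* has independent coordinates, where a run started in window $j'$ has density $\kappa_{j'}$. We show by induction that $\boldsymbol\tau_j$ is within total variation distance $jr\varepsilon$ of its ideal law. This is exact for $j=0$.

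The vector $\boldsymbol\tau_{j-1}$ is a function of $\boldsymbol\tau_0$ and of the randomness attached to runs that have already been released. It is therefore independent of the randomness attached to the active runs. Consider the start times for $B_{j-1}\cap B_j$ together with the release times for $B_{j-1}\setminus B_j$. By induction and Lemma 2, their joint law is within $jr\varepsilon$ of the product law in which the start times are ideal and each release time has density $\kappa_j$.

Under this product law, the order of the releases is uniform and independent of the sorted release times. The exchange rule maps this order to an order of $B_j\setminus B_{j-1}$. This map is a bijection. Indeed, the first entering pair determines the first released pair through $\varphi_{B_{j-1},B_j}^{-1}$. That determines the next basis, and we can repeat the argument.

Hence the order of the entries is also uniform and independent of the sorted times. The new start times are therefore independent with density $\kappa_j$, and independent of the old ones. This completes the induction. Under the same law, each leaving pair runs in round $t$ with probability $1-\Phi_t$, and each entering pair with probability $\Phi_t$. Pairs in both bases run throughout. ∎

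## Appendix B. Proofs for Theorem 1, Corollary 1, and Proposition 1

**Proof of Theorem 1.** If $T<S\Delta$, the bound follows from $R^S_T\le rT$. Assume $T\ge S\Delta$, so that $J+1\le2T/\Delta$. Since rewards are nonnegative, we may take the benchmark sets $A_t^*$ to be bases. After window $0$, both $X_t$ and $A^*_t$ have size $r$, so we may compare losses instead of rewards.

In a hold window, $X_t=B_j$ in every round. The bases $B_0,\dots,B_J$ thus depend only on the rewards, the coins, and the randomness used to draw bases. They are independent of $\boldsymbol\tau_0$ and of the randomness attached to runs. Lemma 3 therefore applies conditionally on them. Its errors contribute at most $2Jr^2\varepsilon T\le rC$ to the regret.

Let $\ell^j\in[0,\Delta]^E$ be the total loss in window $j$, and let $k(j)$ be the phase containing that window. Let $u^j=(1-\gamma)\mathbf 1_{A_t^*}+\gamma x^\circ$, where $t$ is the first round of window $j$. Replacing the benchmark by $u^j$ costs at most $(S-1)r\Delta+rC$. Window $0$ costs at most $r\Delta$. Hence
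$$R_T^S\le2Sr\Delta+R^{(1)}+R^{(2)},$$
where
$$R^{(1)}=\sum_{j=1}^J\mathbb E\langle x_{k(j-1)}-u^j,\ell^j\rangle,\qquad R^{(2)}=\Delta\,\mathbb E\sum_k\|x_{k+1}-x_k\|_1 .$$

The coin $\xi_j$ is independent of $x_{k(j-1)}$. So $R^{(1)}$ is twice the expectation of the same sum restricted to hold windows. Let $u_k$ be the value of $u^j$ in the first window of phase $k$. If a hold window $j$ has $u^j\ne u_{k(j)}$, then some index $j'\le j$ with $u^{j'}\ne u^{j'-1}$ satisfies $\xi_{j'}=\dots=\xi_j=0$. The expected number of such windows is at most $S-1$. Therefore
$$R^{(1)}\le2\,\mathbb E\sum_k\langle x_k-u_k,h_k\rangle+2Sr\Delta .$$

Now condition on the coins. This fixes $h_k$, $u_k$, and the number $G_k$ of hold windows in phase $k$. Given the earlier bases, $\hat h_k$ has mean $h_k$. Also, $v_k=\sum_ex_k(e)\hat h_k(e)^2$ has mean at most $n\Delta^2G_k^2$. Since $\hat h_k\ge0$, the standard inequality for the step (3) gives
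$$\eta\langle x_k-u,\hat h_k\rangle\le\mathrm{KL}(u\|x_k)-\mathrm{KL}(u\|x_{k+1})+\eta^2v_k/2\qquad\text{for all }u\in\mathcal P.\tag{4}$$
All coordinates in $\mathcal P$ are at least $\gamma/n$, so these divergences are at most $r\Lambda$. We sum (4) over the at most $S$ stretches on which $u_k$ is constant. The number of consecutive hold windows after any given window has second moment at most $3$, so $\mathbb E\sum_kG_k^2\le3(J+1)$. Hence
$$R^{(1)}\le2Sr\Lambda/\eta+3\eta n\Delta^2(J+1)+2Sr\Delta .$$

Taking $u=x_k$ in (4) gives $\mathrm{KL}(x_k\|x_{k+1})\le\eta^2v_k/2$. By Pinsker's inequality, $\|x_{k+1}-x_k\|_1\le\eta\sqrt{rv_k}$. Using Jensen's inequality, $r\le n$, and $\sum_kG_k\le J$, we get $R^{(2)}\le\eta n\Delta^2J$. Altogether,
$$R_T^S\le4Sr\Delta+2Sr\Lambda/\eta+8\eta n\Delta T\le12\sqrt{Snr\Delta T\Lambda}.\qquad∎$$

**Proof of Corollary 1.** For each task, add a dummy pair that represents idling. It has zero reward, zero load, and unit execution time. The sets that contain each task at most once form a matroid with rank $N$ and at most $N(M+1)$ elements. Pad each feasible assignment with dummy pairs to obtain a basis.

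Run Algorithm 1 on this matroid, but define $x^\circ$ and $\mathcal P$, and draw each $B_j$, using only the padded feasible assignments. The proof of Theorem 1 applies unchanged to benchmarks made of these bases. In window $0$, we have $X_t\subseteq B_0$. Later, $X_t\subseteq B_{j-1}\cup B_j$, so the load of agent $m$ is at most $2L_m$. By Lemma 3, its mean is at most $L_m+2L_mJN\varepsilon\le(1+C/T)L_m$. ∎

**Proof of Proposition 1.** If $rT<nC$, the bound $rT$ suffices. Otherwise, use batches of $\lambda=\lceil(C^2rT/n)^{1/3}\rceil$ rounds, so that $C\le\lambda\le T$. Start no job in the first $C$ rounds of a batch, which lets all old jobs finish. Then run one assignment for the rest of the batch.

By [7], semi-bandits with sets of size $r$ from $d$ elements and losses in $[0,1]$ admit regret $O(\sqrt{rdm})$ in $m$ steps. We apply this to the batches, after padding the assignments with $r$ dummy elements. The total regret is $O(rCT/\lambda+\sqrt{nr\lambda T})$, which is the claimed bound. ∎

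## Appendix C. Proofs for Theorems 2 and 3

We first adapt the construction of [3] to a game that allows extra observations. There are $K\ge2$ arms and $T'\le T$ periods. In period $s$, a player picks an arm $I_s$ and sees its payoff $y_s(I_s)\in[0,1]$. It may then *peek* at the payoff of one other arm. Let $Q$ be the number of switches plus the number of peeks.

**Lemma 4.** For every $m\ge K$, there is a joint distribution of an arm $\chi$ and payoffs $y$ such that every player satisfies
$$\mathbb E\sum_s\big(y_s(\chi)-y_s(I_s)\big)\ge\frac{T'\sqrt{K/m}}{256\,b^{3/2}}\,\max\Big\{0,\ \frac14-\Pr[Q>m]\Big\}.$$

*Proof.* Let $\rho(s)$ be $s$ minus the largest power of two dividing $s$. By [3, Lemma 2], iterating $\rho$ reaches $0$ in at most $b$ steps. Also, for each $t$, at most $b$ indices $s\le T$ satisfy $\rho(s)<t\le s$.

Put $\sigma=1/(8b)$ and $\zeta=\sqrt{K/m}/(64b^{3/2})$. Let $w_0=0$, and let all variables $w_s-w_{\rho(s)}$ and $z_s(i)$ be independent $\mathcal N(0,\sigma^2)$. Choose $\chi$ uniformly. Let $y_s(i)$ be
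$$\tfrac12+w_s+\zeta\,\mathbb 1[i=\chi]+z_s(i),$$
clipped to $[0,1]$.

Consider the *frozen* player, who stops switching and peeking after $\lfloor m\rfloor$ such actions. Reveal to it $\tilde w_s=w_s+\zeta\mathbb 1[I_s=\chi]$, the noise $z_s(I_s)$, and the unclipped value at each peek. Let $P_i$ be the law of its history when $\chi=i$, and let $P_0$ be the law when no arm has the advantage. Set $\tilde w_0=0$, and let $I_0$ be a dummy arm.

Given the past, $\tilde w_s-\tilde w_{\rho(s)}$ is Gaussian with variance $\sigma^2$. Its means under $P_i$ and $P_0$ differ by $\zeta$ if exactly one of $I_s$ and $I_{\rho(s)}$ equals $i$, and otherwise agree. Likewise, a peeked value minus $\tilde w_s$ has its mean shifted by $\pm\zeta$ for only two values of $i$. The number of periods with $I_s\ne I_{\rho(s)}$, plus the number of peeks, is at most $b(m+1)$. The chain rule gives
$$\sum_{i=1}^K\mathrm{KL}(P_0\|P_i)\le\frac{\zeta^2}{2\sigma^2}\cdot2b(m+1)\le\frac K{32}.$$
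By Pinsker's inequality, the average total variation distance is at most $1/8$. The frozen player thus plays $\chi$ more than $T'/2$ times with probability at most $1/K+1/8\le5/8$.

Each $w_s$ has variance at most $b\sigma^2$, so $\Pr[\max_s|w_s|>1/4]\le2Te^{-2b}\le1/8$. The original and frozen players agree when $Q\le m$. Hence, with probability at least $1/4-\Pr[Q>m]$, all $|w_s|\le1/4$ and the original player misses $\chi$ at least $T'/2$ times.

Finally, $z_s$ is independent of $(w,\chi,I_s)$. Given these, the mean of $y_s(\chi)-y_s(I_s)$ is nonnegative. If $I_s\ne\chi$ and $|w_s|\le1/4$, it is at least $\zeta\Pr[|z_s(1)|\le1/8]\ge\zeta/2$. The lemma follows. ∎

We now transfer this bound to task assignment. Fix the following data:

- assignments $A_1,A_2\in\mathcal A$ and *marked* pairs $a_1\in A_1\setminus A_2$ and $a_2\in A_2\setminus A_1$;
- the execution-time distributions;
- baseline rewards $q_t^0\in[0,1]^E$ with $q_t^0(a_i)\le1/2$ for $i=1,2$.

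A round is *regular* if exactly one marked pair runs. An *alternation* is a regular round whose marked pair differs from that of the previous regular round. An *overlap* is a maximal interval of rounds in which both marked pairs run. Let $V$ be the number of irregular rounds, and let $Y$ be the number of alternations plus the number of overlaps. Put
$$\Gamma=\min_{i=1,2}\sum_tq_t^0(A_i)-\sum_tq_t^0(X_t).$$

**Lemma 5.** Let $\theta\ge1$ be an integer, $\beta,m_0\ge1$, and $d\ge0$. Suppose that every policy, whatever rewards it observes, satisfies
$$\mathbb EV\le g\quad\text{and}\quad\mathbb EY\le g/\theta+m_0,\qquad\text{where }g=\beta(\mathbb E\Gamma+d).\tag{5}$$
Then, for an absolute constant $c_1>0$, every policy has a reward sequence with
$$R_T^1\ge\frac{c_1}{\beta b^{3/2}}\min\Big\{\frac T{\sqrt{m_0}},\ \theta^{1/3}T^{2/3}\Big\}-d .$$

*Proof.* Set
$$m=\max\{64m_0,(T/\theta)^{2/3}\},\qquad\mu=\frac{T}{400\,b^{3/2}\sqrt m},\qquad\lambda=\Big\lceil\frac{2\mu}m\Big\rceil,\qquad\alpha=\frac1{4\beta}.$$
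Then $\lambda\le\min\{\theta,T\}$. Form $T'=\lfloor T/\lambda\rfloor$ periods of $\lambda$ rounds, so that $\lambda T'\ge T/2$. Draw $(\chi,y)$ from Lemma 4 with $K=2$. The rewards are the baseline, plus $\alpha y_s(i)$ on $a_i$ during period $s$.

A player can simulate the policy as follows. It takes $I_s$ to be the index of the marked pair in the latest regular round, up to and including the first round of period $s$. If there is no such round, it takes $I_s=1$. This choice is made before $y_s$ is observed. The player peeks if the other marked pair runs during the period.

Every switch can be charged to an alternation or to the first regular round. A period with a peek contains one of these rounds or meets an overlap. An overlap of length $l$ meets at most $l/\lambda+2$ periods. Hence $Q\le2Y+2+V/\lambda$. By (5), $\mathbb EQ\le3g/\lambda+4m_0$, and Markov's inequality gives
$$\mu\Pr[Q>m]\le3g/2+\mu/16 .$$

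If the first round of a period is regular, its marked pair is $a_{I_s}$. So the other marked pair runs in at most $V+(\lambda-1)(Y+1)$ rounds of the periods. The mean of this number is at most $2g+2(\lambda-1)m_0\le2g+\mu/16$. Each such round gives the planner at most $\alpha$ in added reward.

By Lemma 4, the expected regret against $A_\chi$ is therefore at least
$$\mathbb E\Gamma+\alpha\Big(\frac\mu4-\frac{3g}2-\frac\mu{16}\Big)-\alpha\Big(2g+\frac\mu{16}\Big).$$
Since $\mathbb E\Gamma=4\alpha g-d$ and $g\ge0$, this is at least $\alpha\mu/8-d$. Some realization of the rewards attains this value. ∎

**Proof of Theorem 2.** Baseline rewards that are not specified below are zero. We take $d=0$ except in Part 4.

*Part 1.* Take a minimal infeasible set and write it as $F+a_1+a_2$. Let $A_i=F+a_i$. The baseline is $1$ on $F$ and $1/4$ on each marked pair. No feasible set has a larger baseline than $A_i$, and an irregular round loses at least $1/4$. So $V\le4\Gamma$.

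Let every job take $C$ rounds. The marked pairs start at most $4T/C$ jobs. Each alternation and each overlap requires such a start, so $Y\le8T/C$. Apply Lemma 5 with $\beta=4$, $\theta=T$, and $m_0=8T/C$.

For the second claim, again let every job take $C$ rounds. Give each task an independent copy of Lemma 4, with the agents as arms, $T'=T$, and $m=2T/C$. When a task is idle, its player keeps the previous arm, which can only increase its reward. Each player has $Q\le m$. Summing over the tasks gives regret $\Omega(r\sqrt{MCT}/b^{3/2})$, and $n=rM$.

*Part 2.* Choose $A,A'$ violating Definition 2 with $|A\setminus A'|$ minimal. This difference is nonempty. Pick $a_1$ in it and let $F=A-a_1$. By minimality, $F$ can be extended twice from $A'$, say by $a_2$ and $a_3$. Thus $A_1=F+a_1$ and $A_2=F+a_2+a_3$ are feasible, while $A_1+a_2$ and $A_1+a_3$ are not.

The baseline is $1$ on $F$, $1/4$ on $a_1$, and $1/8$ on each of $a_2,a_3$. Call round $t$ *bad* if $X_t\cap(A_1\cup A_2)$ is neither $A_1$ nor $A_2$. Let $Z$ count the bad rounds. A bad round loses at least $1/8$, and the other rounds lose nothing. So $V\le Z\le8\Gamma$.

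Let $\theta=\max\{1,\lfloor C/b\rfloor\}$. At the end of each round, each running job completes independently with probability $1/\theta$. After $C$ failures, it is forced to complete. A job is forced with probability $(1-1/\theta)^C\le1/T$.

Call a round *critical* if either of the following holds:

- it is bad and one of $a_1,a_2,a_3$ completes at its end;
- both $a_2$ and $a_3$ complete at its end.

The number $Z'$ of critical rounds satisfies
$$\mathbb EZ'\le3\,\mathbb EZ/\theta+T/\theta^2+3,$$
where the last term covers forced completions.

Consider an alternation to $a_1$ in round $t$. Let $t'$ be the previous regular round, and suppose that the next alternation occurs in round $t''$. We claim that $[t',t'')$ contains a critical round. Suppose not, and let $t_1\in[t',t)$ be the last round before $t$ in which $a_2$ runs. Since $a_2$ completes then, this round is not bad. So $a_3$ runs in it and does not complete. By induction, each of the rounds $t_1+1,\dots,t$ has $a_3$ without $a_2$, is bad, and ends with no completion of $a_1,a_2,a_3$. In round $t$, both $a_1$ and $a_3$ run. Every such round is bad, so both keep running through round $t''$. This is impossible, because $a_1$ does not run in round $t''$.

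These intervals are disjoint, so there are at most $2(Z'+1)+1$ alternations. Every overlap that ends before round $T$ ends in a critical round. Hence $Y\le3Z'+4$. Condition (5) holds with $\beta=72$ and $m_0=3T/\theta^2+13$. The claim follows from Lemma 5 and $C/(2b)\le\theta\le T$.

*Part 3.* Let $A_1=\{a_1\}$ consist of the heavy task. Let $A_2$ consist of the light tasks, and let $a_2$ be one of them. The baseline is $1/2$ on $a_1$ and $1/(2k)$ on each light task. If $Z$ counts the rounds with $X_t\notin\{A_1,A_2\}$, then $V\le Z\le2k\Gamma$.

Let execution times be uniform on $\{1,2\}$, and sample one in advance for each task and starting round. A task can complete at the end of round $t$ only if its sample for round $t$ is $1$ or its sample for round $t-1$ is $2$. So all light tasks complete together with probability at most $(3/4)^k$.

There are no overlaps. The round before an alternation to $a_1$ is either counted by $Z$ or ends with such a joint completion. Thus $\mathbb EY\le2\,\mathbb EZ+2(3/4)^kT+1$. Apply Lemma 5 with $\beta=4k$, $\theta=1$, and $m_0=2(3/4)^kT+1$.

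*Part 4.* Use the sets from Part 1, and let $\theta=\lfloor(C+1)/3\rfloor\ge C/4$. Let $\psi_t$ equal $+1$ for $\theta$ rounds, then $-1$ for $\theta$ rounds, and so on. The sum $\Psi(t)=\sum_{s\le t}\psi_s$ is 1-Lipschitz with values in $[0,\theta]$. The baseline is $1$ on $F$, $1/4+\psi_t/16$ on $a_1$, and $1/4-\psi_t/16$ on $a_2$.

A job of $a_1$ started in round $s+1$ ends with the first round $t\ge s+\theta$ at which $\Psi(t)=0$. For $a_2$, the condition is $\Psi(t)=\theta$. These execution times are at most $3\theta-1\le C$. All other jobs take one round.

Define the *debt* of such a job as $\Psi(s)$ for $a_1$ and as $\theta-\Psi(s)$ for $a_2$. Let $Z$ be the total debt. The oscillating part of a job's baseline reward equals minus its debt divided by $16$. A job cut off by the horizon may gain up to $\theta/16$ more, and the oscillation costs the benchmark at most $\theta/16$. Together with the argument of Part 1, this gives
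$$\Gamma\ge V/4+(Z-3\theta)/16 .$$

Consider an alternation in round $t$, with previous regular round $t'$. A job of one marked pair ends with a round in $[t',t-1]$. A job of the other starts in a round $s+1$ with $s\in[t',t-1]$. By the Lipschitz property, the debt of the new job plus the $t-1-t'$ irregular rounds in between is at least $\theta$. So there are at most $(Z+V)/\theta$ alternations.

Next, consider an overlap on rounds $s+1,\dots,t$ with $t<T$. One marked job starts in round $s+1$. If $t-s<\theta$, this job is still running in round $t+1$, so a job of the other marked pair ends with round $t$. In every case, the debt of the new job plus $t-s$ is at least $\theta$. So there are at most $1+(Z+V)/\theta$ overlaps.

Condition (5) now holds with $\beta=32$, $m_0=1$, and $d=3\theta/16\le C$. Lemma 5 gives the claim. ∎

**Proof of Theorem 3.** When $T=CH$, the quantity $\Lambda=1+\ln(nH)$ does not depend on $C$. The upper bounds therefore follow from Theorem 1 and Proposition 1. For the lower bounds, use Theorem 2: Part 1 with $C=1$, Part 2 with $C=H$, and Part 4 with $C=2$. ∎
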